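# An asymptotically optimal heuristic for heterogeneous restless multi-armed, multi-action bandits with nonconvex costs over very long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zayas-Cabán, Jasin and Wang (2019) showed that a control built from a deterministic relaxation is asymptotically optimal for identical restless bandits with linear running costs, even over long horizons and without stability conditions. We extend their main theorem to $N$ bandits that may all be different, to nonlinear resource constraints, and to an arbitrary Lipschitz cost of the aggregate trajectory. The cost need not be convex or additive, so the relaxation is no longer a lower bound. We prove instead that the realized trajectory of *every* control stays close to a deterministic one throughout the horizon. Over $T$ periods, this gives a relative loss of order $(\ln N)^{3/2}\sqrt{\ln(NT)/N}$, with no indexability, unichain, aperiodicity or mixing assumption. The rate is tight for our control up to powers of $\ln N$. A second theorem allows arbitrary time-varying transitions when the bandits fall into types.

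*Keywords:* Restless bandit; asymptotic optimality; long horizon; nonconvex cost; heterogeneous bandits; chaining

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B36, 60G42

## 1. Introduction

We analyze a heuristic control for a finite-horizon restless multi-armed bandit problem (RMABP) in which no two bandits need be alike and the cost depends nonlinearly on their aggregate behavior. Our starting point is Theorem 1 of Zayas-Cabán *et al.* (2019). That theorem concerns identical bandits with linear running costs and a convex terminal penalty. When the population and budgets are scaled by a large factor $\theta$, it bounds the relative loss of *randomized assignment control* (RAC) by

$$M\left[\frac{T}{\theta^{\kappa}}+\sqrt{\frac{\kappa\ln\theta}{\theta}}\right],$$

where $\kappa>0$ is a tuning parameter. The choice $\kappa=1+\ln T/\ln\theta$ gives the order $\sqrt{\ln(T\theta)/\theta}$. Thus the horizon enters only through a logarithm, although nothing is assumed about recurrence. The authors name nonlinear costs and constraints as a direction for further research.

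Economies of scale and saturating penalties both produce nonconvex costs, and these raise a new difficulty. The usual analysis uses Jensen's inequality to show that no control can beat the deterministic program. Without convexity this is false, because a controller can watch the random fluctuations and exploit the favorable ones. Each period brings a fluctuation of relative order $N^{-1/2}$, so these gains might add up to a constant over a long horizon. We show that they do not.

The contributions of this paper are as follows.

1. For fully heterogeneous bandits and any Lipschitz cost of the aggregate trajectory, we obtain the relative loss $O((\ln N)^{3/2}\sqrt{\ln(NT)/N})$ (Theorem 1). The bandits may be multichain and periodic. The constant depends on their dynamics only through the number of states and the smallest positive transition probability.

2. We show that the factor $\sqrt{\ln T/N}$ cannot be improved, whichever deterministic plan the control follows (Proposition 1).

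3. When the bandits fall into types, we allow arbitrary time-varying transition matrices, with a constant that does not depend on them (Theorem 2).

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the control and the main theorem. Section 5 contains the lower bound, Section 6 treats nonstationary transitions, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Related literature

For separable costs and fixed $T$, an additive loss of $O(\sqrt N)$ was obtained by Brown and Smith (2020), Ghosh *et al.* (2023) and Brown and Zhang (2025). The last paper allows heterogeneous bandits. Faster rates hold under nondegeneracy (Zhang and Frazier (2021), Gast *et al.* (2024)) or uniqueness of the relaxed solution (Yan *et al.* (2025)). Fu *et al.* (2026) prove exponential concentration of the trajectory for a class of regular policies.

For long horizons, Brown and Zhang (2022) give bounds that are linear in $T$ up to logarithmic factors. Fully heterogeneous average-reward problems are treated under mixing assumptions by Zhang *et al.* (2025) and Narasimha and Gast (2025). In all the work cited so far, the objective is separable and the relaxation is a valid bound.

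Nonconvex costs are studied in mean-field control; see Gast *et al.* (2012), Cecchin (2021), Motte and Pham (2023), and, for nonexchangeable agents with a limiting model, Mekkaoui and Pham (2026). The idea of attaching a deterministic trajectory to each realization appears in Gast *et al.* (2012) and underlies the shadow flows of Munoz (2026). These papers allow features that we do not, such as interacting dynamics or continuous states, but their estimates concern a fixed horizon or discount factor. To our knowledge, no published result covers heterogeneous bandits and nonconvex costs with logarithmic dependence on the horizon.

Our control combines the randomization of RAC with the fixed priority order of the ID policy of Hong *et al.* (2024). The new part of the analysis is the comparison with arbitrary controls, in Lemmas 3 and 4. It draws on several known ideas:

- end components (Bather (1973), de Alfaro (1997)) and geometric convergence of value iteration (Schweitzer and Federgruen (1979));
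- changing costs by a potential (Ng *et al.* (1999));
- Maurey's sampling argument (Pisier (1981)), in a multilevel form (cf. Giles (2008));
- chaining (Dudley (1967)) with a negative offset (cf. Liang *et al.* (2015)).

## 3. Fixed population model

There are $N\ge2$ bandits and $T\ge2$ periods. Bandit $\ell$ has at most $J$ states, a given initial state, and a finite action set containing the passive action $0$. Its state and action in period $t$ are $S^\ell_t$ and $A^\ell_t$. Given the history and current actions, the bandits move independently according to $p^\ell(\cdot\mid S^\ell_t,A^\ell_t)$. Let $\gamma>0$ be a lower bound on the *nonzero* transition probabilities. The pattern of zeros is unrestricted and may differ between bandits.

Bandit $\ell$ produces an output $r^\ell_t(j,a)\in[-1,1]^d$, which may depend arbitrarily on $\ell$ and $t$. The aggregate trajectory is $X=(X_1,\dots,X_T)$, where

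$$X_t=\frac1N\sum_{\ell=1}^N r_t^\ell(S^\ell_t,A^\ell_t).$$

Throughout, $\|\cdot\|$ denotes the maximum norm over all indices.

Some output coordinates measure resource use, and these vanish when $a=0$. Write $x^\circ$ for the resource coordinates of $x$. We require $X_t^\circ\in\mathcal B_t$ almost surely. The sets $\mathcal B_t$ are nonempty and closed, and for some $\beta\in(0,1]$,

$$(1-\lambda)x+z\in\mathcal B_t\quad\text{whenever }x\in\mathcal B_t,\ \lambda\in[0,1],\ \|z\|\le\lambda\beta. \tag{1}$$

Linear budgets $\{x\le b_t\}$ satisfy (1) if every entry of $b_t$ is at least $\beta$. So does every closed convex set containing the ball of radius $\beta$ about $0$, and every finite union of such sets.

The total cost is $NF(X)$, where $F$ is any function with

$$|F(x)-F(x')|\le L\|x-x'\|.$$

For a feasible nonanticipating control $\pi$, put $V^\pi=N\,\mathbb E^\pi F(X)$ and $V^S=\inf_\pi V^\pi$. Controls may use the full history of every bandit.

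The model of Zayas-Cabán *et al.* (2019) is the special case of identical bandits with $d=3$. The outputs are the activation indicator, the normalized running cost, and the indicator of an undesirable state. Our last period carries their terminal penalty. In that case $F$ is convex, $L=O(T)$, $N$ is proportional to $\theta$, and $\beta$ does not depend on $\theta$.

Let $\mathcal Y$ be the polytope of trajectories

$$y_t=\frac1N\sum_{\ell,j,a}x_t^\ell(j,a)\,r^\ell_t(j,a),$$

where $x\ge0$ satisfies

$$\sum_ax_1^\ell(j,a)=\mathbf 1\{S_1^\ell=j\},\qquad \sum_ax^\ell_{t+1}(j,a)=\sum_{i,a}x_t^\ell(i,a)\,p^\ell(j\mid i,a). \tag{2}$$

The deterministic program is

$$V^D=N\min\{F(y):y\in\mathcal Y,\ y_t^\circ\in\mathcal B_t\text{ for all }t\}. \tag{3}$$

The all-passive trajectory $y^0$ is feasible, since (1) gives $0\in\mathcal B_t$. The amount by which a control can beat (3) is governed by the random distance

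$$D=\min_{y\in\mathcal Y}\|X-y\|.$$

**Lemma 1.** *Every feasible control satisfies $V^D\le V^\pi+3NL\beta^{-1}\mathbb E^\pi D$. If $F$ and all $\mathcal B_t$ are convex, then $V^D\le V^S$.*

*Proof.* Fix a realization and a point $y$ attaining $D$. Put $\lambda=\min\{1,D/\beta\}$ and $y'=(1-\lambda)y+\lambda y^0\in\mathcal Y$. The resource coordinates of $y'_t$ are within $(1-\lambda)D\le\lambda\beta$ of $(1-\lambda)X_t^\circ$, so $y'$ is feasible by (1). Also $\|y'-X\|\le D+2\lambda\le3D/\beta$. Hence $V^D\le NF(X)+3NLD/\beta$, and we take expectations.

The state-action probabilities under any control satisfy (2), so $\mathbb E^\pi X\in\mathcal Y$. In the convex case this point is feasible, and Jensen's inequality applies. □

## 4. Nested assignment control

Our heuristic, *nested assignment control* (NAC), keeps a shrinking set of bandits in service. It needs no budget buffer or tuning parameter.

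**Algorithm 1.** (*NAC.*)

1. Solve (3), obtaining $x^*$ and $y^*$.
2. Give the bandits independent uniform labels $\zeta_\ell\in[0,1]$. List them by increasing label and put all of them in service.
3. For $t=1,\dots,T$:

   (a) each bandit $\ell$ in service, in state $j$, proposes action $a$ with probability proportional to $x^{*,\ell}_t(j,a)$, or action $0$ if these numbers all vanish;

   (b) carry out the proposals of the longest initial segment of the bandits in service whose total resource use, divided by $N$, lies in $\mathcal B_t$;

   (c) retire the other bandits, which are passive from this period on.

The empty segment is always admissible, so NAC is feasible. The first of the next two lemmas says that NAC follows its plan. The second says that every control stays near some point of $\mathcal Y$, chosen in hindsight. Both are proved in Appendix A.

**Lemma 2.** *Under NAC, $\mathbb E\|X-y^*\|\le15\beta^{-1}\sqrt{\ln(8dT)/N}$.*

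**Lemma 3.** *There is a constant $M$, depending only on $J$ and $\gamma$, such that every nonanticipating control satisfies*

$$\mathbb E^\pi D\le M(\ln N)^{3/2}\sqrt{\frac{d\ln(dNT)}{N}}.$$

We can now state the main result.

**Theorem 1.** *There is a constant $M$, depending only on $J$ and $\gamma$, such that for all $N,T\ge2$,*

$$\frac{V^{\rm NAC}-V^S}{NL}\le\frac M\beta(\ln N)^{3/2}\sqrt{\frac{d\ln(dNT)}N}. \tag{4}$$

*The same bound holds for $|V^S-V^D|/(NL)$. If $F$ and all $\mathcal B_t$ are convex, the right-hand side can be replaced by $15\beta^{-1}\sqrt{\ln(8dT)/N}$.*

*Proof.* The Lipschitz property and Lemma 2 give

$$V^S\le V^{\rm NAC}\le V^D+15L\beta^{-1}\sqrt{N\ln(8dT)}.$$

Lemmas 1 and 3 bound $V^D-V^S$ by $NL$ times the right-hand side of (4). Add the two estimates and enlarge $M$. In the convex case, use $V^D\le V^S$ instead. □

**Remarks 1.** (*Theorem 1.*) (a) Suppose that $L=O(T)$ and $V^S=\Omega(NT)$. The latter is the consequence that Zayas-Cabán *et al.* (2019) draw from their positivity assumption. Then (4) bounds $(V^{\rm NAC}-V^S)/V^S$ up to a constant. For fixed $J,\gamma,d,\beta$, NAC is therefore asymptotically optimal whenever $\ln T=o(N/\ln^3N)$.

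(b) In their model, the convex case gives the relative loss $O(\sqrt{\ln T/\theta})$. This removes $\ln\theta$, the threshold on $\theta$, and the dependence on the numbers of states and actions. It is the elementary part of the theorem, since it does not need Lemma 3.

(c) For nonconvex $F$, program (3) may be hard to solve exactly. Lemma 2 holds for every feasible plan, so a plan with value $V^D+\varepsilon$ adds at most $\varepsilon$ to the bound on $V^{\rm NAC}-V^S$.

## 5. Tightness of the bound

Call a control *independent* if each bandit acts on its own history and private randomization. Without resource constraints, NAC is independent whichever plan it follows.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Whenever $C\le\ln T\le cN$, there is an instance without resource constraints, with $J=d=2$, $\gamma=1/2$ and $L=4$, such that*

$$V^D-V^S\ge c\sqrt{N\ln T}\qquad\text{and}\qquad V^\pi-V^S\ge c\sqrt{N\ln T}$$

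*for every independent control $\pi$.*

*Proof.* For $t\ge2$, let all states be independent fair signs, whatever the actions. Let $X_t=(s_t,u_t)$, where $s_t$ is the average sign (with $s_1=0$) and $u_t$ is the active fraction. Put

$$F(X)=-\max_t\ s_t^+\Big(u_t-\max_{t'\ne t}u_{t'}\Big)^+.$$

Then $F$ is $4$-Lipschitz and $V^D=0$.

By Stirling's formula, there is an absolute $c_0>0$ with $\mathbb P(s_t\ge z/\sqrt N)\ge c_0e^{-z^2/c_0}$ for $t\ge2$ and $0\le z\le c_0\sqrt N$. Take $z=\sqrt{c_0\ln T/2}$. In the stated range of $T$, this threshold is reached in some period with probability at least $1/2$. Activating all bandits in the first such period, and none at other times, shows that $V^S\le-z\sqrt N/2$.

For an independent control, put $\Delta=\|X-\mathbb EX\|$. Hoeffding's inequality and a union bound give $\mathbb E\Delta^2=O(\ln T/N)$. Let $t^*$ maximize $\mathbb Eu_t$. Every term in the maximum with $t\ne t^*$ is at most $2\Delta^2$, so $-F(X)\le|s_{t^*}|+2\Delta^2$. Thus $V^\pi\ge-\sqrt N-O(\ln T)$. The result follows for $C$ large and $c$ small. □

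## 6. Nonstationary transition model

Now let the transition probabilities depend arbitrarily on $t$, with no lower bound on their positive values. Suppose that the bandits fall into $\nu$ types, and that bandits of one type share transitions and outputs. Lemmas 1 and 2 hold with the same proofs. The following counterpart of Lemma 3 is proved in Appendix B.

**Lemma 4.** *There is an absolute constant $C$ such that every nonanticipating control satisfies $\mathbb E^\pi D\le C\sqrt{\nu J/N}\,\ln T$.*

**Theorem 2.** *In this model, for an absolute constant $C$,*

$$\frac{V^{\rm NAC}-V^S}{NL}\le\frac C\beta\cdot\frac{\sqrt{\nu J}\,\ln T+\sqrt{\ln(dT)}}{\sqrt N}.$$

*Proof.* Repeat the proof of Theorem 1 with Lemma 4 in place of Lemma 3. □

## 7. Closing remarks

The long-horizon guarantee for controls based on a deterministic plan needs neither convex costs nor identical bandits. Several questions remain. We do not know whether the powers of $\ln N$ in (4) are necessary, and our constant $M$ grows very rapidly with $J$. We also do not know whether Theorems 1 and 2 have a common extension in which every bandit has its own time-varying transitions.

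## Appendix A. Proofs of the results in Section 4

### A.1. Proof of Lemma 2

Couple each bandit, until its retirement, with an ideal copy that is never retired. The copies are independent of each other and of the labels. By (2), their outputs $R^\ell_t$ satisfy $N^{-1}\sum_\ell\mathbb ER^\ell_t=y^*_t$. Let $\Delta$ be the supremum, over $u\in[0,1]$ and $t$, of

$$\Big\|\frac1N\sum_\ell\mathbf 1\{\zeta_\ell\le u\}R^\ell_t-uy_t^*\Big\|\quad\text{and}\quad\Big|\frac1N\sum_\ell\mathbf 1\{\zeta_\ell\le u\}-u\Big|.$$

This involves at most $2dT$ scalar processes indexed by $u$. Symmetrize each with independent signs. Given the labels and outputs, its supremum becomes the largest absolute partial sum of $N$ independent symmetric variables bounded by $1$. The symmetrization inequality, Lévy's maximal inequality and Hoeffding's lemma therefore give

$$\mathbb Ee^{\lambda N\Delta}\le8dT\,e^{2\lambda^2N}\qquad(\lambda>0).$$

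Optimizing over $\lambda$ yields $\mathbb E\Delta\le\sqrt{8\ln(8dT)/N}$.

Put $u^*=(1-\Delta/\beta)^+$. By (1), the ideal proposals of the segment $\{\ell:\zeta_\ell\le u^*\}$ are admissible in every period. By induction on $t$, no member of this segment is retired. The retired fraction is thus at most $\Delta/\beta+\Delta$, and

$$\|X-y^*\|\le\Delta+2(\Delta/\beta+\Delta)\le5\Delta/\beta.\qquad\square$$

### A.2. Duality and two martingale bounds

This subsection also applies to time-varying transitions. Fix a control, and let the bandits make one more transition after period $T$.

We use *state arrays* $u=(u^\ell_t(j))_{t\le T+1}$ and *cost arrays* $b=(b^\ell_t(j,a))_{t\le T}$, and usually omit $\ell$. Let $Pu_{t+1}(j,a)$ be the expectation of $u_{t+1}$ after the pair $(j,a)$ is used in period $t$. Define

$$\partial u_t=Pu_{t+1}-u_t,\qquad\bar u=\frac1N\sum_\ell u^\ell_1(S^\ell_1),\qquad\langle b\rangle=\frac1N\sum_{\ell,t}b^\ell_t(S^\ell_t,A^\ell_t),$$

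$$\mathcal M(u)=\frac1N\sum_{\ell,t}\big[Pu^\ell_{t+1}(S^\ell_t,A^\ell_t)-u^\ell_{t+1}(S^\ell_{t+1})\big].$$

For a set $Q$ of tuples $(\ell,t,j,a)$, let $\mathcal M_Q(u)$ keep only the terms with $(\ell,t,S_t^\ell,A_t^\ell)\in Q$. If $u_{T+1}=0$, telescoping gives

$$\mathcal M(u)=\bar u+\langle\partial u\rangle. \tag{5}$$

The *value function* of $b$ is defined by $g_{T+1}=0$ and $g_t=\min_a(b_t+Pg_{t+1})$. It satisfies $b+\partial g\ge0$.

A *price* is a vector $\xi\in\mathbb R^{dT}$ with $\|\xi\|_1\le1$. Given a price, put $c^\ell_t=\xi_t\cdot r^\ell_t$ and $w_t=\|\xi_t\|_1$, and let $h$ be the value function of $c$. Then $|c_t|\le w_t$ and $\min_{y\in\mathcal Y}\xi\cdot y=\bar h$. By the minimax theorem and (5),

$$D=\max_\xi\,[\bar h-\langle c\rangle]=\max_\xi\,[\mathcal M(h)-\langle c+\partial h\rangle]. \tag{6}$$

**Lemma 5.** *Let $u$ be a deterministic state array with $u_{T+1}=0$. Let $0<\epsilon\le1$ and $\eta,x>0$.*

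(a) *If $\|u\|\le\eta$, then with probability at least $1-2e^{-x}$,*

$$|\mathcal M(u)|\le\epsilon\big(\eta+\langle(\partial u)^+\rangle\big)+\frac{16\eta x}{\epsilon N}.$$

(b) *Let $Q$ be deterministic. Suppose that $u_{t+1}$ has oscillation at most $\eta$ over the possible successors of each tuple in $Q$. Then with probability at least $1-e^{-x}$,*

$$\mathcal M_Q(u)\le\epsilon\eta\langle\mathbf 1_Q\rangle+\frac{\eta x}{\epsilon N}.$$

*Proof.* (a) Write $\mathcal V(f)=\langle Pf_{t+1}^2-(Pf_{t+1})^2\rangle$. A centered variable $W\le1$ satisfies $\mathbb Ee^W\le\exp(\mathbb EW^2)$. Since transitions are conditionally independent, every deterministic $f$ with oscillation at most $1$ has $\mathbb E\exp\{N\mathcal M(f)-N\mathcal V(f)\}\le1$. Hence $\mathcal M(f)\le\mathcal V(f)+x/N$ with probability at least $1-e^{-x}$.

Put $z=\eta-u\in[0,2\eta]$. Since $z_t-Pz_{t+1}=\partial u_t$, telescoping gives

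$$\mathcal V(u)=\mathcal V(z)\le\mathcal M(z^2)+\eta^2+\langle z_t^2-(Pz_{t+1})^2\rangle\le\mathcal M(z^2)+\eta^2+4\eta\langle(\partial u)^+\rangle.$$

Take $\lambda=\epsilon/(16\eta)$ and $f=\pm\lambda u+4\lambda^2z^2$. This is a $2\lambda$-Lipschitz function of $u$, so its oscillation is at most $1$ and $\mathcal V(f)\le4\lambda^2\mathcal V(u)$. In the inequality $\mathcal M(f)\le\mathcal V(f)+x/N$, the terms $\mathcal M(z^2)$ cancel. Dividing by $\lambda$ proves (a).

(b) Put $\lambda=\epsilon/\eta$. Hoeffding's lemma gives $\mathbb E\exp\{N\lambda\mathcal M_Q(u)-N\lambda^2\eta^2\langle\mathbf 1_Q\rangle/8\}\le1$. Apply Markov's inequality. □

### A.3. The structure of one bandit

In the rest of Appendix A, $M$ denotes a constant that depends only on $J$ and $\gamma$ and may change between occurrences.

An *end component* is a nonempty set of state-action pairs that leads only to its own states and whose transition graph is strongly connected. The union of two end components that share a state is again one, so the maximal ones have disjoint state sets. A pair or state is *recurrent* if it occurs in an end component, and *transient* otherwise.

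The *classes* are the cyclic classes of the graphs of the maximal end components, together with the transient singletons. Every recurrent pair in a class $C$ leads into the next cyclic class $C^+$. Let $\operatorname{sp}(f)$ be the largest oscillation of $f$ within a class. The *restricted bandit* has only the recurrent states and pairs. Its value functions are set to zero on transient states.

Extend $c_t$ and $w_t$ by zero to all integers $t$.

**Lemma 6.** (a) *Under any control and from any state, the expected number of transient pairs used by a bandit is at most $M_0=J\gamma^{-J}$.*

(b) *For each nonzero price, there are positive weights $(\omega_t)_{t\in\mathbb Z}$, common to all bandits, with*

$$\sum_t\omega_t\le1,\qquad\omega_{t+1}\le2\omega_t,\qquad w_t\le M\omega_t.$$

*Moreover, $\operatorname{sp}(h'_t)\le M\omega_t$ whenever $h'$ is the value function, for a bandit or its restriction, of costs satisfying $|c'_s|\le w_s$ for all $s$.*

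*Proof.* (a) Under a stationary deterministic policy, the pairs used in each closed communicating class of the chain form an end component. Such a class is reached within $J$ steps with probability at least $\gamma^J$. This proves the bound for these policies. For every discount factor below $1$, one of them maximizes the discounted count among all nonanticipating action choices. Let the discount factor increase to $1$.

(b) Let $\mathcal Tf=\min_aPf$. There are finitely many digraphs on at most $J$ vertices. We can therefore choose $n=n(J)$, divisible by all periods, such that any two states of a recurrent class are joined by a path of exactly $n$ recurrent steps. Following this path succeeds with probability at least $q=\gamma^n$. On failure, continue with any recurrent actions. Thus, for a recurrent class $C$,

$$\max_C\mathcal Tf\le\max_{C^+}f,\qquad q\operatorname{osc}_Cf\le\max_Cf-\max_C\mathcal T^nf. \tag{7}$$

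Put $\Omega(f)=\|(f-\mathcal T^nf)^+\|$. Then $\operatorname{sp}(f)\le\Omega(f)/q$. Since $\mathcal T$ is monotone and commutes with adding constants, $\Omega(\mathcal Tf)\le\Omega(f)$ and $\Omega$ is $2$-Lipschitz. We claim that, for some $\tau=\tau(J,\gamma)$,

$$\Omega(\mathcal T^\tau f)\le\tfrac12\Omega(f). \tag{8}$$

Let $\tau=2nm$, $f_t=\mathcal T^{\tau-t}f$ and $\Omega=\Omega(f)$. Put $u_t=f_{t+n}-f_t$, so that $u_t\le\Omega$. Start from $j$ at time $0$ and use actions attaining $f_t=\mathcal Tf_{t+1}$. Then $f_t(S_t)$ is a martingale and $f_{t+n}(S_t)$ is a submartingale. Hence $u_0(j)\le\mathbb Eu_s(S_s)$ for $s\le\tau-n$.

Let $f^*_t(j)$ be the maximum of $f_t$ over the class of $j$, so that $0\le f^*_t-f_t\le\Omega/q$. Put $\delta_t=f^*_{t+1}(S_{t+1})-f^*_t(S_t)$ on recurrent steps, and $\delta_t=0$ otherwise. By (7), $\delta_t\ge0$. On a recurrent step, $\delta_t$ has the same conditional mean as the increment of $(f^*_t-f_t)(S_t)$. Over all steps these increments sum to at most $\Omega/q$, and each transient step contributes at least $-\Omega/q$. Therefore

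$$\mathbb E\sum_t\delta_t\le(1+M_0)\Omega/q.$$

Divide $[0,\tau)$ into $m$ windows $[s-n,s+n)$. If all steps in a window are recurrent, then $S_{s-n},S_s,S_{s+n}$ lie in one class $C$, and (7) gives

$$u_s(S_s)\le\max_Cf_{s+n}-\max_Cf_s+\operatorname{osc}_Cf_s\le\frac1q\sum_{t=s-n}^{s+n-1}\delta_t.$$

In the other windows use $u_s\le\Omega$. Summing over windows yields

$$m\,u_0(j)\le\big[(1+M_0)q^{-2}+M_0\big]\Omega.$$

For large $m$ this gives $\Omega(\mathcal T^{\tau-n}f)\le\Omega/2$, which implies (8).

Finally, $\|h'_t-\mathcal T^\tau h'_{t+\tau}\|\le\sum_{s=t}^{t+\tau-1}w_s$. Iterating (8) gives $\Omega(h'_t)\le4\sum_{s\ge t}\lambda^{s-t}w_s$, where $\lambda=2^{-1/\tau}$. The weights

$$\omega_t=\frac{1-\lambda}{1+\lambda}\sum_s\lambda^{|s-t|}w_s$$

have all the stated properties. The same argument applies to the restricted bandit. □

### A.4. A short description of all restricted values

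The expression maximized in (6) is $2$-Lipschitz in $\xi$ for the $\ell_1$ norm. At a loss of $2/N$, we may round toward zero and consider only prices whose entries are multiples of $1/(dNT)$. We do so from now on, and ignore the zero price, which contributes $0$ to (6).

Put $\Lambda=\ln(dNT)$. A *record* $(t,\xi_t)$ has at most $e^{Md\Lambda}$ possible values. Let $v$ be the restricted value function of $c$, and write $\rho_k=2^{-k}$.

**Lemma 7.** *Let $2\le2^k\le N$. There is a deterministic family of at most $\exp(Md\Lambda\,4^k\ln N)$ pairs of arrays $(\hat c,\hat v)$, with $\hat v_{T+1}=0$, such that for every price some member satisfies*

$$\|\hat c-c\|+\|\hat v-v\|\le M\rho_k.$$

The norm here includes the maximum over all $N$ bandits.

*Proof.* Fix a price. Choosing binary digits one at a time, we find $z\in[0,2^k)$ such that

$$\sum_{t\equiv z\ (\mathrm{mod}\ 2^i)}\omega_t\le2^{-i}\qquad(0\le i\le k).$$

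Let $i(t)$ be the largest $i\le k$ with $t\equiv z\pmod{2^i}$. Then

$$\sum_t2^{i(t)/2}\omega_t\le4. \tag{9}$$

Times with $i(t)=k$ are *cuts*. Each starts a *block* of length $2^k$.

A *track* of a bandit is a sequence of recurrent classes with $C_{t+1}=C_t^+$. There are at most $NJ$ tracks in total. On each, fix representatives $j_t\in C_t$, independently of the price. Let $U[s,e)$ be the restricted optimal cost over periods $s,\dots,e-1$, starting from $j_s$. Lemma 6(b), applied to costs truncated at $e$, gives

$$|U[s,e)-U[s,t)-U[t,e)|\le M\omega_t\qquad(s\le t\le e). \tag{10}$$

At a cut, set $\chi_t=U[t,t+1)$. At any other time, with $i=i(t)$, set

$$\chi_t=U[t,t+1)+U[t-2^i,t+2^i)-U[t-2^i,t)-U[t,t+2^i).$$

Then $|\chi_t|\le M\omega_t$, and $\chi_t=0$ for $t>T$. The same $2^{i(t)+1}$ records determine $\chi_t$ on every track. The sum of $\chi_t$ over a block telescopes to $U$ of that block. Since the cuts have total weight at most $\rho_k$, (10) and Lemma 6(b) give

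$$\Big|v_e(j)-\sum_{t=e}^T\chi_t\Big|\le M\rho_k\quad\text{for every cut }e\ge1\text{ and }j\in C_e. \tag{11}$$

Put $B=4^k\ln(4NJ)$. For $1\le t\le T$, let $\pi_t$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least both $1/T$ and $\min\{1,B2^{-i(t)/2}\omega_t\}$. Sample each time $t$ independently with probability $\pi_t$. Estimate the sum in (11) by the sum of $\chi_t/\pi_t$ over sampled $t\ge e$.

On one track, the errors are partial sums of independent centered variables. By (9), these variables are bounded by $R=M\rho_k/\ln(4NJ)$ and have total variance at most $V=4M^2\rho_k^2/\ln(4NJ)$. The maximal Bernstein inequality (Freedman (1975)) bounds the probability that some partial sum exceeds $x$ in absolute value by $2\exp\{-x^2/(2V+2Rx/3)\}$. Take $x=6M\rho_k$. With probability greater than $1/2$, all estimates on all tracks then have error at most $6M\rho_k$.

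By (9), the expected number of records needed is at most $\sum_t\pi_t2^{i(t)+1}\le20B$. Some sample is therefore accurate and needs at most $40B$ records.

Also record every block on which $\sum w_t>\rho_k$, which takes at most $4^k$ records. Set $\hat c=c$ on these blocks and $\hat c=0$ elsewhere. Within each block, compute $\hat v$ by the restricted Bellman recursion with costs $\hat c$, starting from the estimates at the next cut. Both errors are at most $M\rho_k$.

The pair $(\hat c,\hat v)$ is determined by $z$, the sampled times and their probabilities $\pi_t$, and the two lists of records. Counting these descriptions proves the lemma. □

### A.5. Proof of Lemma 3

Put $H=M_1d\Lambda\ln N$ and $\sigma=\sqrt{H/N}$. Here $M_1=M_1(J,\gamma)\ge2$ is large enough for the counts below. Since $D\le2$, we may assume that $\sigma\le1/2$. Choose the integer $n\ge1$ with $\sigma\le\rho_n<2\sigma$, so that $2^n\le N$.

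Let $\mathcal R$ and $\mathcal Z$ be the sets of tuples whose pair is recurrent and transient, respectively. Put $\mathcal N=1+\langle\mathbf 1_{\mathcal Z}\rangle$. By Lemma 6(a), $\mathbb E\mathcal N\le M$. We shall show that, with probability $1-O(1/N)$,

$$\mathcal M(h)-\langle c+\partial h\rangle\le Mn\sigma\mathcal N\quad\text{for all prices}. \tag{12}$$

By (6), this proves the lemma.

*Step 1: local values.* A *run* of a set of times is a maximal interval in it. For $I\subseteq[1,T]$, define $v^I_t=0$ for $t\notin I$, and use the restricted Bellman recursion with cost $c_t$ for $t\in I$. The array $v^I$ is determined by the records in $I$. By Lemma 6(b), $\operatorname{sp}(v^I_t)\le M\omega_t$.

Let $I\subseteq I'$, let $t\in I$, and let $e$ be the first later time outside $I$. For a recurrent state $j$, let $C'$ be the class reached from $j$ in $e-t$ recurrent steps. Define

$$\psi^{I,I'}_t(j)=v^{I'}_t(j)-v^I_t(j)-\max_{C'}v^{I'}_e,$$

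and set $\psi^{I,I'}=0$ at all other times and states. The two recursions use the same costs on $[t,e)$, so

$$-\operatorname{sp}(v_e^{I'})\le\psi^{I,I'}_t\le0. \tag{13}$$

*Step 2: approximate costs.* Put $W_i=\{t\in[1,T]:\omega_t>2^{-i}\}$. For $0\le k\le n$, let $I_k$ be the union of the runs of $W_{2k}$ that meet $W_k$. These sets increase with $k$, and $I_0=\varnothing$. The set $I_k$ has at most $4^k$ elements and at most $2^k$ runs.

For $1\le k\le n$, choose $(\hat c^k,\hat v^k)$ by Lemma 7. Put $(\hat c^0,\hat v^0)=(0,0)$, $(\hat c^{n+1},\hat v^{n+1})=(c,v)$ and $I_{n+1}=[1,T]$. Define

$$b^k=\begin{cases}(c+\partial v^{I_k})\,\mathbf 1\{t\in I_k\}&\text{on }\mathcal R,\\ \hat c^k+\partial\hat v^k&\text{on }\mathcal Z,\end{cases}$$

and let $g^k$ be its value function. Then $b^k\ge0$ on $\mathcal R$, and $g^0=0$. At the last level we have $b:=b^{n+1}=c+\partial v$ and $g:=g^{n+1}=h-v$.

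Call $t$ a *boundary period* of $I_k$ if exactly one of $t,t+1$ lies in $I_k$. With $M$ large enough, put

$$\varepsilon^k=M\rho_k^2\,\mathbf 1\{t\text{ is a boundary period of }I_k\}+M\rho_k\mathbf 1_{\mathcal Z}.$$

There are at most $2^{k+1}$ boundary periods, so $\langle\varepsilon^k\rangle\le M\rho_k\mathcal N$. By Lemma 6(a), the expected total of $\varepsilon^k$ is at most $M\rho_k$ under any policy, from any state and time.

Let $k<k'\le n+1$ and $\psi=\psi^{I_k,I_{k'}}$. A run of $I_k$ is followed either by time $T+1$ or by a time with $\omega_e\le\rho_k^2$. Hence (13) gives $\|\psi\|\le M\rho_k^2$. We claim that

$$b^{k'}-b^k-\partial\psi\ge-\varepsilon^k. \tag{14}$$

On $\mathcal Z$, this follows from Lemma 7. On $\mathcal R$, there are three cases.

- If $t,t+1\in I_k$, the left side is zero.
- If $t\in I_k$ and $t+1\notin I_k$, it equals $Pv_{t+1}^{I_{k'}}-\max_{C'}v_{t+1}^{I_{k'}}\in[-M\rho_k^2,0]$.
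- If $t\notin I_k$, it is nonnegative, because $b^k_t=0$, $b^{k'}_t\ge0$ and $\partial\psi_t=P\psi_{t+1}\le0$.

*Step 3: the approximate values are close.* We prove that

$$\|g^k-g\|\le M\rho_k\qquad(0\le k\le n). \tag{15}$$

If $u_{T+1}=0$ and $b'+\partial u\ge-\varepsilon^k$, summation along an optimal policy shows that the value function of $b'$ is at least $u-M\rho_k$. We use this twice, with $\psi=\psi^{I_k,I_{n+1}}$.

First, (14) gives $b+\partial(g^k-\psi)\ge-\varepsilon^k$. Hence $g\ge g^k-M\rho_k$.

For the other direction, let $g^*_t(j)$ be the maximum of $g_t$ over the class of $j$. Every recurrent state has a recurrent action with $b_t=0$. Thus $\max_Cg_t\le\max_{C^+}g_{t+1}$, which means that $\partial g^*\ge0$ on $\mathcal R$. Also $\operatorname{sp}(g_t)\le M\omega_t$, by Lemma 6(b) for $h$ and $v$. Put

$$u_t=g_t+\psi_t\quad(t\in I_k),\qquad u_t=g^*_t\quad(t\notin I_k).$$

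Since $W_k\subseteq I_k$, we have $\|u-g\|\le M\rho_k$. We check that $b^k+\partial u\ge-\varepsilon^k$.

- On $\mathcal Z$, the left side is within $M\rho_k$ of $b+\partial g\ge0$.
- On $\mathcal R$ with $t\in I_k$, Step 2 gives $b^k+\partial\psi\ge b$. Since $u_{t+1}\ge g_{t+1}+\psi_{t+1}$, the left side is at least $b+\partial g\ge0$.
- On $\mathcal R$ with $t,t+1\notin I_k$, it equals $\partial g^*\ge0$.
- On $\mathcal R$ with $t\notin I_k$ and $t+1\in I_k$, we have $\omega_{t+1}\le2\omega_t\le2\rho_k^2$. The left side is then at least $\partial g^*-M\rho_k^2$, and $t$ is a boundary period.

Hence $g^k\ge g-M\rho_k$, which proves (15).

*Step 4: chaining.* Put $s^k=b^k+\partial g^k\ge0$ and $a_k=\langle s^k\rangle$. Note that $a_{n+1}=\langle c+\partial h\rangle$. For $0\le k\le n$, define

$$\psi^k=\psi^{I_k,I_{k+1}},\qquad G^k=g^{k+1}-g^k+\psi^k.$$

By (14) and (15), $\|G^k\|\le M\rho_k$ and $\partial G^k\le s^{k+1}-s^k+\varepsilon^k$. With (5), this gives

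$$\mathcal M(G^k)\le a_{k+1}-a_k+M\rho_k\mathcal N,\qquad\langle(\partial G^k)^+\rangle\le a_{k+1}+M\rho_k\mathcal N. \tag{16}$$

For $k<n$, the arrays $G^k$ and $\psi^k$ are determined by the sets $I_k,I_{k+1}$, the records in them, and the pairs $(\hat c,\hat v)$ at levels $k$ and $k+1$. As the price varies, these data range over a deterministic set of size at most $\exp(H4^k)$.

Apply Lemma 5(a) to every possible $G^k$, with $\epsilon_k=2^{k-1}\sigma$ and $x=2H4^k$. With probability $1-O(1/N)$, for all prices and all $k<n$,

$$|\mathcal M(G^k)|\le\epsilon_ka_{k+1}+M\sigma\mathcal N. \tag{17}$$

Together, (16) and (17) give $a_k\le(1+\epsilon_k)a_{k+1}+M\rho_k\mathcal N$. Since $\sum_{k<n}\epsilon_k\le1/2$, iteration yields

$$a_k\le2a_n+M\rho_k\mathcal N\qquad(k\le n).$$

Substitute this into (17) and use $\epsilon_k\rho_k=\sigma/2$. We obtain

$$\sum_{k<n}\mathcal M(G^k)\le a_n+Mn\sigma\mathcal N.$$

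Add the first inequality of (16) for $k=n$. Since $\sum_{k\le n}G^k=h-v+\sum_{k\le n}\psi^k$, it follows that

$$\mathcal M(h)-\langle c+\partial h\rangle\le\mathcal M(\tilde v)+Mn\sigma\mathcal N,\qquad\tilde v=v-\sum_{k=0}^n\psi^k. \tag{18}$$

It remains to bound $\mathcal M(\tilde v)=\mathcal M_{\mathcal Z}(\tilde v)+\mathcal M_{\mathcal R}(\tilde v)$.

*Step 5: transient pairs.* Write $\tilde v=\sum_{k=0}^nE^k$, where $E^k=\hat v^{k+1}-\hat v^k-\psi^k$ and $\|E^k\|\le M\rho_k$. For $k<n$, there are at most $\exp(H4^k)$ possible arrays $E^k$. Apply Lemma 5(b) with $\epsilon_k$ and $x$ as in Step 4. With probability $1-O(1/N)$, all of them satisfy $\mathcal M_{\mathcal Z}(E^k)\le M\sigma\mathcal N$. For $k=n$, this inequality holds on every sample path because $\rho_n<2\sigma$. Therefore

$$\mathcal M_{\mathcal Z}(\tilde v)\le Mn\sigma\mathcal N. \tag{19}$$

*Step 6: recurrent pairs.* Put $\delta^i=v^{W_{i+1}}-v^{W_i}$. Then $v=\sum_{i\ge0}\delta^i$, with finitely many nonzero terms. We have $\operatorname{sp}(\delta^i_t)\le M2^{-i}$. For $t\in W_i$ this follows from (13), and for $t\notin W_i$ from Lemma 6(b).

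Adding an array that is constant on each class, at each time, does not change $\mathcal M_{\mathcal R}$. For $k\le n$, we have $v^{I_k}=v^{W_{2k}}$ on $I_k$. Hence, up to such arrays,

$$\psi^k=(\delta^{2k}+\delta^{2k+1})\mathbf 1_{I_k}\quad(k<n),\qquad\psi^n=\sum_{i\ge2n}\delta^i\mathbf 1_{I_n}.$$

It follows that $\mathcal M_{\mathcal R}(\tilde v)=\sum_i\mathcal M_{\mathcal R}(\delta^i\mathbf 1_{B_i})$ for certain sets $B_i\subseteq W_{i+1}$.

If $|W_{i+1}|=m$, the array $\delta^i\mathbf 1_{B_i}$ is determined by $m$ records and the two subsets $W_i,B_i$. It therefore belongs to a deterministic family of size at most $e^{Hm}$, which does not depend on $i$. For each member $u$, let $Q$ consist of the recurrent tuples with $u_{t+1}\not\equiv0$. Then $\mathcal M_Q(u)=\mathcal M_{\mathcal R}(u)$ and $\langle\mathbf 1_Q\rangle\le m$.

Apply Lemma 5(b) with $\eta=\max_{\ell,t}\operatorname{sp}(u^\ell_t)$, $\epsilon=\sigma$ and $x=2Hm$. (If $\eta=0$, there is nothing to bound.) With probability $1-O(1/N)$, we have $\mathcal M_{\mathcal R}(u)\le3\eta\sigma m$ for all $m\ge1$ and all members. Consequently,

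$$\mathcal M_{\mathcal R}(\tilde v)\le M\sigma\sum_i2^{-i}|W_{i+1}|\le M\sigma\sum_t\omega_t\le M\sigma. \tag{20}$$

Inequalities (18)–(20) give (12). □

## Appendix B. Proof of the results in Section 6

### B.1. Proof of Lemma 4

Take the disjoint union of the state spaces of the types, and write $J$ for $\nu J$. All bandits then share one cost array $c$ and one value function $h$. By appending periods with zero output, assume that $T=2^K$. Put $\epsilon=\sqrt{J/N}$. Since $D\le2$, we may assume that $\epsilon K\le1/2$. By (6), it suffices to bound $\mathbb E\sup_\xi\mathcal M(h)$.

Fix a price, and enlarge the $w_t$ so that they sum to $1$. For $1\le k\le K$, call a dyadic interval *heavy* if its total weight exceeds $\rho_k$. The heavy intervals form a rooted subtree, with $m_k$ nodes, say. The numbers $m_k$ are nondecreasing in $k$, and

$$\sum_k\rho_km_k\le2\sum_{I\text{ dyadic}}\ \sum_{t\in I}w_t=2(K+1). \tag{21}$$

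The heavy singletons and the nonheavy children of heavy intervals partition $[1,T]$ into at most $2m_k$ cells. Call their right endpoints *checkpoints*.

Let $\mathcal T_t$ be the zero-cost Bellman operator in period $t$. Define $h^k_{T+1}=0$ and

$$h^k_t=\mathcal T_th^k_{t+1}+\rho_kz_t,$$

where the integer vector $z_t$ is chosen as follows. Put $e_t=\|h_t-h_t^k\|$ and $e'_t=\|h_t-\mathcal T_th^k_{t+1}\|$, so that $e'_t\le e_{t+1}+w_t$. If $t$ is a checkpoint and $e'_t>\rho_k$, choose $z_t$ so that $e_t\le\rho_k/2$. Otherwise take $z_t=0$.

Then $e_t\le\rho_k$ at checkpoints, and hence $\|h-h^k\|\le2\rho_k$. Whenever $z_t\ne0$, we have $\rho_k\|z_t\|\le e'_t+e_t\le3(e'_t-e_t)$. Summing gives $\sum_t\rho_k\|z_t\|\le3$. It follows that $\|h^k\|\le3$ and $\langle(\partial h^k)^-\rangle\le3$. By (5),

$$\langle(\partial h^k)^+\rangle\le\mathcal M(h^k)+6. \tag{22}$$

We next count the possible arrays. Given $m_k=m$, there are at most $4^m$ trees and at most $4^m$ choices of the times with $z_t\ne0$. The entries at these times form an integer vector whose dimension and $\ell_1$ norm are both at most $3J2^k$. This leaves at most $2^{9J2^k}$ choices. With $h^0=0$, the difference $G^k=h^k-h^{k-1}$ therefore has at most $2^{9m+14J2^k}$ possible values. It satisfies $\|G^k\|\le6\rho_k$.

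Apply Lemma 5(a) to each of these values, with $x_{k,m}=x+10m+15J2^k$. All the resulting inequalities hold with probability at least $1-2e^{-x}$. Put $Z=\max_{0\le k\le K}\mathcal M(h^k)\ge0$. By (22), $\langle(\partial G^k)^+\rangle\le Z+9$. Using (21), we obtain for every price

$$Z\le\sum_{k=1}^K\Big[\epsilon(Z+12)+\frac{96\rho_kx_{k,m_k}}{\epsilon N}\Big]\le\frac Z2+C\epsilon(K+x).$$

Integrating over $x$ gives $\mathbb E\sup_\xi\mathcal M(h^K)\le C\epsilon K$.

Finally, let $\Delta_t$ be the empirical state distribution at time $t+1$ minus its conditional mean. Conditional independence and the Cauchy–Schwarz inequality give $\mathbb E\|\Delta_t\|_1\le\epsilon$. Since $\|h-h^K\|\le2/T$,

$$\mathbb E\sup_\xi\mathcal M(h-h^K)\le\frac2T\sum_t\mathbb E\|\Delta_t\|_1\le2\epsilon.$$

Adding the two estimates proves the lemma. □
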